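# Divide-and-Conquer ERM Beyond Covering Numbers: Sharp Rates without Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk bounds for divide-and-conquer empirical risk minimization (ERM) over general hypothesis spaces describe the space through its covering number. We ask whether the covering number determines the risk of the averaged estimator when the loss is convex but not strongly convex. It does not. Let $m$ processors hold $n$ examples each, let $N=mn$, and let the metric entropy be of order $\epsilon^{-1/h}$ with $h<1/2$. For smooth losses we show that the entropy contributes at most $n^{-2h}/m$ to the excess risk, and that this is attained. On a continuum of Besov balls with the same entropy, the exact contribution is instead $N^{-2h}m^{2/p-2}$, where $p$ is the Besov index. The rates coincide for one processor, and all hold up to logarithmic factors. The upper bounds follow from one inequality, in which coverings by balls are replaced by coverings by parallel cylinders.

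## I. Introduction

Divide-and-conquer is the simplest way to learn from data spread over many processors. A sample of $N$ independent examples from a distribution $\mathbb P$ is split into $m$ blocks $\mathcal S_1,\dots,\mathcal S_m$ of size $n=N/m$. Each processor minimizes its own empirical risk over a hypothesis space $\mathcal H$, and the results are averaged:

$$
\hat f_i\in\arg\min_{f\in\mathcal H}\frac1n\sum_{z\in\mathcal S_i}\ell(f,z),\qquad \bar f=\frac1m\sum_{i=1}^m\hat f_i .
$$

This estimator is well understood for regular parametric models [2] and for kernel least squares [3], [4]. Liu, Ding and Wang [1] proposed to treat general losses and hypothesis spaces by describing $\mathcal H$ only through its covering number $C(\mathcal H,\epsilon)$. In the polynomial case $\log C(\mathcal H,\epsilon)\asymp\epsilon^{-1/h}$, their bound requires strong convexity.

A covering number measures the information in one hypothesis, whereas $\bar f$ is an average of many. This suggests a question: *without strong convexity, do hypothesis spaces with the same covering numbers have the same worst-case risk under divide-and-conquer?*

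We show that they do not, even among classical smoothness classes. For smooth losses the excess risk has a part $\sqrt{R_*/n}+1/n$, where $R_*$ is the optimal risk. The remaining part depends on the richness of $\mathcal H$, and we call it the entropy term.

- **Result I.** For every compact convex $\mathcal H$, the entropy term is controlled by how well $\mathcal H$ is approximated by finitely many translates of one subspace. The translates are charged to the local sample size $n$. The dimension is charged to the total sample size $N$.
- **Result II.** Under a polynomial covering number with $h<1/2$, the entropy term is $\tilde O(n^{-2h}/m)$, and one such space attains this rate. It is smaller by a factor $m$ than the term for a local estimator.
- **Result III.** On Besov balls with the same covering numbers, the entropy term is $\tilde\Theta(N^{-2h}m^{2/p-2})$ whenever $h\le 1/(2p)$. For Sobolev balls with $h\le1/4$ this is $N^{-2h}/m$.

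The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(2N)$. They, and also $\lesssim$ and $\asymp$, may hide constants that depend on $\mathcal H$ but not on $m$ or $n$.

Section II states the results, Section III compares them with earlier work, and Section IV concludes. The proofs are in Section V.

## II. Main Results

We work in a separable real Hilbert space $\mathbb V$. Write $R(f)=\mathbb E_z\ell(f,z)$, which we assume finite. Let $f_*$ minimize $R$ over $\mathcal H$, and put $R_*=R(f_*)$. All processors use the same measurable rule to select an empirical minimizer. The rule is otherwise arbitrary and may use independent randomness.

**Definition 1 (covering number).** $C(\mathcal H,\epsilon)$ is the least number of balls of radius $\epsilon$ that cover $\mathcal H$.

**Definition 2 (cylinder width).** For real $d,k\ge0$, let

$$
w(d,k)=\inf_{E,\mathcal N}\ \sup_{f\in\mathcal H}\operatorname{dist}(f,E+\mathcal N),
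$$

where $E$ ranges over subspaces of dimension at most $d$, and $\mathcal N$ over sets of at most $e^k$ points. Put

$$
\rho=\sup_{0<t\le1}\ t\,w(t^2N,\,tn)^2 .
$$

Thus $w(0,k)$ is an entropy number and $w(d,0)$ is an affine Kolmogorov width.

### A. Assumptions

**Assumption 1.** $\mathcal H\subset\mathbb V$ is compact and convex, with diameter at most $B$.

**Assumption 2 (polynomial covering number).** For some $h>0$, $\log C(\mathcal H,\epsilon)\asymp\epsilon^{-1/h}$ as $\epsilon\to0$.

We use two families of examples in $\ell_2$, both with $0<h<1/2$.

- **Besov balls.** Let $1<p\le2$, with $\beta:=1/p-1/2<h$. Group the coordinates into levels $f^{(j)}\in\mathbb R^{2^j}$, $j\ge0$, and set
$$
\mathcal B_p^h=\{f:\ \|f^{(j)}\|_p\le2^{-j(h-\beta)}\text{ for all }j\}.
$$
This is the sequence model of a ball of $B^s_{p,\infty}$ in $D$ variables, with $h=s/D$. It satisfies Assumption 2 for every such $p$ [18, Sec. 8].
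- **A convex hull.** Let $\mathcal A^h$ be the closed convex hull of the points $\pm(\log_2(i+1))^{-h}e_i$, $i\ge1$. These points have entropy of order $\epsilon^{-1/h}$. In Hilbert space, taking the convex hull preserves this order when $h<1/2$ [19]. So $\mathcal A^h$ satisfies Assumption 2.

**Assumption 3.** Each $\ell(\cdot,z)$ is nonnegative and convex on $\mathbb V$, and is $G$-smooth, meaning that its gradient is $G$-Lipschitz.

**Assumption 4.** Each $\ell(\cdot,z)$ is convex and $L$-Lipschitz on $\mathbb V$.

We use Assumptions 3 and 4 as alternatives.

### B. Risk Bounds

**Theorem 1.** Under Assumptions 1 and 3, for all $m,n\ge1$,

$$
\mathbb E R(\bar f)-R_*\le B\sqrt{\frac{8GR_*}{n}}+C\,G\log^7(2n)\left(\frac{B^2}{n}+\frac{\rho}{m}\right),
$$

where $C$ is an absolute constant.

There is no restriction on the number of processors. To state when the bound is sharp, let $\mathcal E_{m,n}(\mathcal H,r)$ be the supremum of $\mathbb ER(\bar f)-R_*$ over all losses satisfying Assumption 3 with $G=1$, all distributions with $R_*\le r$, and all ERM rules.

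**Theorem 2.** Let $0<h<1/2$ and $0\le r\le1$. Under Assumptions 1 and 2,

$$
\mathcal E_{m,n}(\mathcal H,r)=\tilde O\left(\sqrt{\frac rn}+\frac1n+\frac{n^{-2h}}{m}\right).
$$

For $\mathcal H=\mathcal A^h$, the same expression is a lower bound up to a constant factor, for all $m$ and $n$.

For $h\ge1/2$ the proof gives $\rho\lesssim1/n$, so the entropy term is negligible. For $h<1/2$, Theorem 2 is the best bound that the covering number alone can give. Besov balls do polynomially better.

**Theorem 3.** Let $1/p-1/2<h<1/2$, $1<p\le2$ and $0\le r\le1$. If $h\le1/(2p)$, then

$$
\mathcal E_{m,n}(\mathcal B_p^h,r)=\tilde\Theta\left(\sqrt{\frac rn}+\frac1n+N^{-2h}m^{2/p-2}\right).
$$

If $h>1/(2p)$, the lower bound still holds, and the upper bound holds with $m^{4h-2}$ in place of $m^{2/p-2}$. The statements for $p=2$ also hold for the Sobolev ellipsoid $\{f:\sum_i i^{2h}f_i^2\le1\}$.

For every $h<1/2$, the rate is exact on the nonempty interval

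$$
\frac{2}{2h+1}<p\le\min\left\{2,\frac1{2h}\right\}.
$$

These spaces have the same entropy and the same rate at $m=1$, but different exponents of $m$. This answers the question of Section I.

**Table I.** Exact worst-case rates for smooth losses with $R_*=0$, up to logarithms.

| Space | Entropy term | Best $m$ | Risk at that $m$ |
|---|---|---|---|
| $\mathcal A^h$ | $N^{-2h}m^{2h-1}$ | $N^{\frac{1-2h}{2-2h}}$ | $N^{-\frac1{2-2h}}$ |
| $\mathcal B^h_p$, $h\le\frac1{2p}$ | $N^{-2h}m^{2/p-2}$ | $N^{\frac{1-2h}{3-2/p}}$ | $N^{-1+\frac{1-2h}{3-2/p}}$ |
| Sobolev, $h\le\frac14$ | $N^{-2h}m^{-1}$ | $N^{\frac12-h}$ | $N^{-\frac12-h}$ |

In each row, splitting the data improves on the worst-case rate $N^{-2h}$ of ERM on the whole sample. At $h=1/4$, for example, it turns $N^{-1/2}$ into $N^{-2/3}$ on $\mathcal A^h$ and into $N^{-3/4}$ on the Sobolev ellipsoid.

**Remark 1.** These are worst-case rates of plain ERM, and the lower bounds use an unfavourable choice among empirical minimizers. They are not minimax rates over all algorithms. Tuned stochastic gradient descent on the pooled data achieves $\sqrt{R_*/N}+1/N$ [14].

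### C. Risk Bounds without Smoothness

**Theorem 4.** Under Assumptions 1 and 4,

$$
\mathbb ER(\bar f)-R_*\le C\,L\log^{7/2}(2n)\sqrt{\frac{B^2}{n}+\frac\rho m}.
$$

For $L=1$, the worst-case excess risk is

- $\tilde\Theta(n^{-1/2}+n^{-h}m^{-1/2})$ on $\mathcal A^h$;
- $\tilde\Theta(n^{-1/2}+N^{-h}m^{1/p-1})$ on $\mathcal B_p^h$, when $h\le1/(2p)$.

The separation therefore does not depend on smoothness of the loss.

## III. Comparison with Related Work

The analyses in [2]–[4] rely on curvature of the risk or on the form of the least squares solution. Shamir, Srebro and Zhang [5] showed that local bias can survive averaging when curvature is weak. Our term $\sqrt{R_*/n}$ reflects the same obstruction.

The closest work is [1]. Without strong convexity, it treats only the logarithmic case $\log C(\mathcal H,\epsilon)\asymp d\log(1/\epsilon)$, and obtains $\tilde O(d/n+\sqrt{R_*/n})$ with high probability. This is the single-ERM rate of Zhang, Yang and Jin [8], passed to $\bar f$ by Jensen's inequality. On our example spaces that route cannot give an entropy term below $n^{-2h}$, by the case $m=1$ of Theorems 2 and 3.

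Overfitting of a single convex ERM was discovered in [6] and quantified by Feldman [7]. Carmon, Livni and Yehudayoff [9] determined its sample complexity in finite dimension up to logarithms. Burla and Livni [10] gave instances in linear dimension on which all ERMs fail. Our lower bounds adapt Feldman's construction, in which each example rules out a random subset of a code.

Barnes, Dytso and Poor [11] and Sefidgaran, Chor and Zaidi [12] proved information-theoretic bounds that improve with $m$, using the fact that each block has weight $1/m$. They bound the difference between the risk of $\bar f$ and its pooled training error. This does not bound the excess risk, because $\bar f$ need not have small training error. Soloff, Barber and Willett [13] proved dimension-free stability of bagging in Hilbert space. Their bound depends on the radius of the space and so cannot distinguish our examples.

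Relative to these works, the new points are:

1. matching excess risk bounds for averaged ERM under a polynomial covering number, without strong convexity;
2. a polynomial separation between spaces of equal entropy, with a complexity measure that accounts for it.

The proof uses several known ideas: Lindeberg replacement, the self-bounding property of smooth losses [14], chaining of mutual information [15], information about individual examples [16], and Gaussian perturbations introduced only for the analysis [17]. We also keep the gap in Jensen's inequality, as [1] does through its diversity term, but we need no lower bound on this gap.

## IV. Conclusion

The covering number gives a sharp guarantee for divide-and-conquer ERM over the class of all spaces with that entropy. It does not determine the rate on a given space, because averaging benefits from approximate linear structure that a covering by balls does not record.

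Three questions remain open.

1. For $1/(2p)<h<1/2$, the bounds in Theorem 3 do not match.
2. We prove that $\rho$ is sharp on the families above, but not on every convex set. A characterization for all sets may need a different width.
3. Our bounds hold in expectation, and the logarithmic factors are not optimized. Sharp deviation bounds would be of interest.

## V. Proof

### A. The Key Idea

By rescaling, take $B=G=1$. In Sections V-A and V-B, $C$ denotes absolute constants. Put $\lambda=\lceil\log_2n\rceil+1$.

Let $X\in\mathcal H$ be the output of a local rule on a block $(z_1,\dots,z_n)$. Consider two laws for the pair $(X,z)$:

- under $Q$, the point $z$ is a fresh draw from $\mathbb P$;
- under $P$, the point $z$ is chosen uniformly from the block.

They have the same marginals. The following inequality holds for any rule, whether or not it is an ERM.

**Proposition 1.** Let $F_z:\mathbb V\to[0,\infty)$ be convex and $1$-smooth, with $\mathbb E_zF_z$ finite. Let $\bar X$ be the mean of $m$ independent copies of $X$, and let $z$ be fresh. Then

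$$
\mathbb EF_z(\bar X)\le2\,\mathbb E_PF_z(X)+C\lambda^7\left(\frac1n+\frac\rho m\right).
$$

If every block contained $z$, convexity would bound the loss of the average by the training loss. We move to that situation in about $m/2$ steps. Each step replaces the midpoint of two estimators that have not seen $z$ by one estimator that has. Apart from a linear term, a step costs $O(m^{-2})$, and we must gain a further factor $\rho$.

To gain it, we convolve the loss with a Gaussian supported on the subspaces of Definition 2. This changes the risk by only $\tilde O(\rho/m+1/N)$. It allows the effect of one block to be estimated from noisy descriptions that carry little information about $z$.

We use three standard facts. First, if $\Phi\ge0$ is $\gamma$-smooth on $\mathbb V$, convex or not, then

$$
\|\nabla\Phi\|^2\le2\gamma\Phi,\qquad \sqrt\Phi\ \text{ is }\sqrt{\gamma/2}\text{-Lipschitz}. \tag{1}
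$$

The first inequality follows by taking a gradient step of size $1/\gamma$. Inserting it into the quadratic upper bound for $\Phi$ gives the second.

Second, squared Hellinger distance is at most relative entropy, so Cauchy–Schwarz gives

$$
|\mathbb E_\mu g-\mathbb E_\nu g|\le\sqrt{2\,\mathrm{KL}(\mu\|\nu)\,(\mathbb E_\mu g^2+\mathbb E_\nu g^2)}. \tag{2}
$$

Third, a $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$, and deviates from its mean by more than $u$ with probability at most $2e^{-u^2/2}$ [21].

### B. Proof of Theorem 1

Put $\rho'=\rho+1/n$. For $l=0,\dots,\lambda$, set

$$
t_l=2^{l-\lambda},\qquad \epsilon_l=\min\{1,2\sqrt{\rho'/t_l}\},\qquad \sigma_l^2=\frac{\lambda}{t_ln}.
$$

Then $1/(4n)\le t_0\le1/(2n)$, $t_\lambda=1$, $\epsilon_0=1$ and $t_l\epsilon_l^2\le4\rho'$.

**Lemma 1.** There are measurable maps $\pi_l:\mathcal H\to\mathbb V$ and finite-rank covariance operators $\Sigma_l\preceq\Sigma$, with $\pi_0$ constant and $\Sigma_0=0$, such that:

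(a) $\|x-\pi_lx\|\le\epsilon_l$ for all $x\in\mathcal H$.

(b) $\|\Sigma_l\|_{\rm op}\le\sigma_l^2$ and $\operatorname{tr}\Sigma\le8\lambda m\rho'$.

(c) Let $Y_l=\pi_lX+\Gamma_l$, where the $\Gamma_l\sim N(0,\Sigma_l)$ are independent of each other and of everything else. Under $P$, for $l\ge1$,
$$
I(Y_{l-1},Y_l;z)\le11\lambda t_l .
$$

*Proof.* If $\epsilon_l=1$, take $E_l=\{0\}$ and let $\mathcal N_l$ be a single point of $\mathcal H$. Otherwise $w(t_l^2N,t_ln)<\epsilon_l$. In both cases there is a set $E_l+\mathcal N_l$ that approximates $\mathcal H$ within $\epsilon_l$, with $\dim E_l\le t_l^2N$ and $\log|\mathcal N_l|\le t_ln$. Let $\pi_l$ be a nearest-point map onto it. This gives (a).

For $i\ge1$, let $\Pi_i$ be the orthogonal projection onto $V_i=E_i+E_{i-1}$, whose dimension is at most $2t_i^2N$. Define

$$
\Sigma_l=\frac1{t_ln}\sum_{i=1}^l\epsilon_i^2\Pi_i,\qquad \Sigma=\sum_{i=1}^\lambda\frac{\epsilon_i^2}{t_in}\Pi_i .
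$$

Then $\Sigma_l\preceq\Sigma$ and $\|\Sigma_l\|_{\rm op}\le\sigma_l^2$. Also $\operatorname{tr}\Sigma\le2m\sum_it_i\epsilon_i^2\le8\lambda m\rho'$, which gives (b).

For (c), let $D_i=\pi_iX-\pi_{i-1}X$, so that $\|D_i\|\le3\epsilon_i$. We can realize $Y_l$ as

$$
Y_l=\pi_0X+\sum_{i=1}^l\left(D_i+\frac{\epsilon_i}{\sqrt{t_ln}}\gamma_i\right),
$$

with independent standard Gaussians $\gamma_i$ on $V_i$. The component of the $i$th summand orthogonal to $V_i$ takes at most $e^{2t_in}$ values. Its component in $V_i$ is the output of a Gaussian channel, whose information about $X$ is at most

$$
\frac{\mathbb E\|D_i\|^2}{2\epsilon_i^2/(t_ln)}\le\frac92t_ln .
$$

Information is subadditive over outputs that are conditionally independent given $X$. Hence $I(X;Y_l)\le7\lambda t_ln$, and $I(X;Y)\le11\lambda t_ln$ for $Y=(Y_{l-1},Y_l)$. Finally, independence of the examples and data processing give

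$$
I(Y;z)\le\frac1n\sum_jI(Y;z_j)\le\frac1nI(Y;z_1,\dots,z_n)\le\frac1nI(Y;X).\qquad\blacksquare
$$

Let $M=\max\{1,\lfloor m/2\rfloor\}$ and $a=1/M\le3/m$. Define the smoothed loss

$$
\tilde F_z(y)=\mathbb EF_z(y+a\Gamma),\qquad\Gamma\sim N(0,\Sigma).
$$

It is nonnegative, convex and $1$-smooth. By Jensen's inequality, smoothness and Lemma 1(b),

$$
F_z\le\tilde F_z\le F_z+\tfrac12a^2\operatorname{tr}\Sigma\le F_z+36\lambda\rho'/m. \tag{3}
$$

The next lemma compares $P$ and $Q$ on nonnegative combinations of values of $\tilde F_z$. Put $\kappa=\lambda^3\rho+\lambda^5/n$.

**Lemma 2.** Let $U$ be a random element that is independent of $X$ given $z$, with the same conditional law under $P$ and $Q$. Let

$$
\Phi(x)=\sum_{i=1}^3c_i\,\tilde F_z(y_i+b_ix),
$$

where the $y_i$ are bounded functions of $(z,U)$, and the constants satisfy $|c_i|\le2$, $0\le b_i\le b$ and $0<b\le a$. Suppose that $\Phi\ge0$ on $\mathbb V$, and that each $\tilde F_z(y_i+b_iX)$ has mean at most $\Lambda$ under both laws. Then

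$$
\mathbb E_Q\Phi(X)-\mathbb E_P\Phi(X)\le C\left(b\sqrt{\kappa\,\mathbb E_Q\Phi(X)}+b\lambda^2\sqrt{\frac\Lambda n}+\frac{b^2}n\right).
$$

*Proof.* Write $\Phi=\Phi(X)$ and $v_i=\tilde F_z(y_i+b_iX)$. We may assume that $\mathbb E_P\Phi\le\mathbb E_Q\Phi$. For each $l$ we construct an estimate of $\Phi$ from $(Y_l,z,U)$.

*Step 1: estimation.* Let $F_z^{i,l}$ be the convolution of $F_z$ with $N(0,a^2\Sigma-b_i^2\Sigma_l)$. This covariance is positive semidefinite by Lemma 1. Set

$$
\xi_i=\sqrt{F_z^{i,l}(y_i+b_iY_l)},\qquad \bar\xi_i=\sqrt{\tilde F_z(y_i+b_i\pi_lX)}.
$$

Condition on $(X,z,U)$. The Gaussian covariances add up, so $\mathbb E\xi_i^2=\bar\xi_i^2$. By (1), $\xi_i$ is a $b\sigma_l$-Lipschitz function of a standard Gaussian vector. Therefore $|\mathbb E\xi_i-\bar\xi_i|\le b\sigma_l$, and

$$
\zeta:=\max_i\frac{|\xi_i-\bar\xi_i|}{b\sigma_l}\quad\text{satisfies}\quad\Pr(\zeta>1+u)\le6e^{-u^2/2}.
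$$

In particular, still conditionally, $\mathbb E\zeta^2\le C$ and $\mathbb E(\zeta^2-C_0\lambda)_+^2\le n^{-2}$ for an absolute constant $C_0$.

By (1), $\bar\xi_i\le\sqrt{v_i}+b\epsilon_l$. Thus

$$
|\xi_i^2-\bar\xi_i^2|\le2b\sigma_l\zeta\sqrt{v_i}+b^2\epsilon_l^2+2b^2\sigma_l^2\zeta^2 .
$$

The function $\Phi(\cdot)$ is nonnegative and $6b^2$-smooth, so (1) also gives

$$
|\Phi(\pi_lX)-\Phi|\le4b\epsilon_l\sqrt\Phi+3b^2\epsilon_l^2 .
$$

Let $\hat\Phi=\sum_ic_i\xi_i^2$. Since $\Phi(\pi_lX)=\sum_ic_i\bar\xi_i^2$, the last two displays yield $|\hat\Phi-\Phi|\le e+\tau$, where

$$
\tau=12b^2(\epsilon_l^2+C_0\lambda\sigma_l^2),
$$

$$
e=4b\epsilon_l\sqrt\Phi+4b\sigma_l\zeta\sum_i\sqrt{v_i}+12b^2\sigma_l^2(\zeta^2-C_0\lambda)_+ .
$$

*Step 2: thresholding.* Define $\Phi_l=(\hat\Phi-\tau)_+$. Because $\Phi\ge0$,

$$
|\Phi_l-\Phi|\le e+\min\{\Phi,2\tau\}\le e+\sqrt{2\tau\Phi}.
$$

Let $\eta_l^2=\mathbb E_P(\Phi_l-\Phi)^2+\mathbb E_Q(\Phi_l-\Phi)^2$. The moment bounds for $\zeta$ give

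$$
\eta_l\le C\left(b\sqrt{(\epsilon_l^2+\lambda\sigma_l^2)\,\mathbb E_Q\Phi}+b\sigma_l\sqrt\Lambda+\frac{b^2\sigma_l^2}{n}\right). \tag{4}
$$

*Step 3: chaining.* Write

$$
\Phi=\Phi_0+\sum_{l=1}^\lambda(\Phi_l-\Phi_{l-1})+(\Phi-\Phi_\lambda).
$$

The term $\Phi_0$ depends only on $(z,U)$, so it has the same mean under both laws. The $l$th difference depends only on $(Y_{l-1},Y_l,z,U)$. The relative entropy between the laws of this tuple under $P$ and $Q$ is $I(Y_{l-1},Y_l;z)\le11\lambda t_l$. By (2),

$$
\mathbb E_Q\Phi-\mathbb E_P\Phi\le\sum_{l=1}^\lambda\sqrt{22\lambda t_l}\,(\eta_l+\eta_{l-1})+\sqrt2\,\eta_\lambda\le C\sqrt\lambda\sum_{l=0}^\lambda\sqrt{t_l}\,\eta_l .
$$

Insert (4), and use $t_l\epsilon_l^2\le4\rho'$, $t_l\sigma_l^2=\lambda/n$ and $\sum_lt_l^{-1/2}\le C\sqrt n$. Up to constants, the three terms contribute $b\sqrt{\kappa\mathbb E_Q\Phi}$, $b\lambda^2\sqrt{\Lambda/n}$ and $b^2(\lambda/n)^{3/2}$. The last is at most $Cb^2/n$. $\blacksquare$

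**Proof of Proposition 1.** For $m=1$, apply Lemma 2 to $\Phi(x)=\tilde F_z(x)$, with $b=1$ and $\Lambda=\max\{\mathbb E_P\Phi,\mathbb E_Q\Phi\}$. This gives $\mathbb E_Q\Phi\le2\mathbb E_P\Phi+C\kappa$, and (3) finishes this case.

Let $m\ge2$. Given $z\sim\mathbb P$, draw $X_1^z,\dots,X_M^z$ independently from the conditional law of $X$ given $z$ under $P$. Let $X_i,X_i'$ be copies of $X$, independent of each other and of these variables. For $0\le j\le M$, define

$$
\Lambda_j=\mathbb E\tilde F_z\Big(a\sum_{i\le j}X_i^z+a\sum_{j<i\le M}\frac{X_i+X_i'}2\Big),\qquad\Lambda_*=\max_j\Lambda_j .
$$

Convexity and (3) give

$$
\mathbb EF_z(\bar X)\le\Lambda_0,\qquad\Lambda_M\le\mathbb E_PF_z(X)+36\lambda\rho'/m. \tag{5}
$$

For odd $m$, the first inequality uses that $\bar X$ is the average of its leave-one-out means.

Fix $j\ge1$. Let $W$ be the sum of the terms with $i\ne j$ in the argument defining $\Lambda_j$, and let $X'$ be another independent copy of $X$. For $s\in[0,1]$, put

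$$
\phi(s)=\mathbb E_Q\tilde F_z\big(W+a(1-s)X'+asX\big).
$$

Define $\hat\phi(s)$ in the same way under $P$. Both functions are convex, and

$$
\phi(1/2)=\Lambda_{j-1},\qquad\hat\phi(1)=\Lambda_j,\qquad\hat\phi(0)=\phi(0),\qquad\phi(s)=\phi(1-s).
$$

Let $J=\phi(0)-\phi(1/2)\ge0$ be the Jensen gap. Both functions are at most $\Lambda_*+J$ on $[0,1]$, and

$$
\Lambda_{j-1}-\Lambda_j=\phi(1)-\hat\phi(1)-J. \tag{6}
$$

Put $s_i=2^{-i}$ and $\Delta_i\phi=\phi(0)-2\phi(s_i)+\phi(2s_i)$. Telescoping the difference quotients at $0$ gives

$$
\phi(1)=\phi(0)+\phi'(0)+\sum_{i\ge1}\frac{\Delta_i\phi}{2s_i}, \tag{7}
$$

and likewise for $\hat\phi$. We compare these expansions term by term.

*The linear term.* Let $g_z=\mathbb E[\nabla\tilde F_z(W+aX')\mid z]$ and fix $x_0\in\mathcal H$. By (1), $\mathbb E\|g_z\|^2\le2\phi(0)$. Hence

$$
\phi'(0)-\hat\phi'(0)=a\,\mathbb E\Big\langle\mathbb Eg_z-\frac1n\sum_{i=1}^ng_{z_i},\,X-x_0\Big\rangle\le a\sqrt{\frac{2(\Lambda_*+J)}n}.
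$$

*The terms with $i>\lambda$.* Smoothness gives $\Delta_i\phi\le a^2s_i^2$, and convexity gives $\Delta_i\hat\phi\ge0$. Together these terms contribute at most $a^2/n$.

*The terms with $i\le\lambda$.* Put $y=W+aX'$. Apply Lemma 2 with $U=(W,X')$, $b=2as_i$, $\Lambda=\Lambda_*+J$ and

$$
\Phi(x)=\tilde F_z(y)-2\tilde F_z\big(y+as_i(x-X')\big)+\tilde F_z\big(y+2as_i(x-X')\big).
$$

This function is nonnegative on $\mathbb V$ by convexity. Since $\phi(1/2)\le\phi(s)\le\phi(0)$, we have $\mathbb E_Q\Phi=\Delta_i\phi\le2J$. Therefore

$$
\frac{\Delta_i\phi-\Delta_i\hat\phi}{2s_i}\le C\left(a\sqrt{\kappa J}+a\lambda^2\sqrt{\frac{\Lambda_*+J}n}+\frac{a^2s_i}n\right).
$$

Combining these estimates with (6) and (7),

$$
\begin{aligned}
\Lambda_{j-1}-\Lambda_j&\le C\left(a\lambda\sqrt{\kappa J}+a\lambda^3\sqrt{\frac{\Lambda_*+J}n}+\frac{a^2}n\right)-J\\
&\le C\left(a\lambda^3\sqrt{\frac{\Lambda_*}n}+a^2\lambda^2\kappa\right).
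\end{aligned}
$$

The second line uses $u\sqrt J-J\le u^2/4$ and $\lambda^4/n\le\kappa$.

Sum these inequalities from an index attaining $\Lambda_*$ up to $M$. Since $Ma=1$,

$$
\Lambda_*\le\Lambda_M+C\lambda^3\sqrt{\Lambda_*/n}+Ca\lambda^2\kappa .
$$

It follows that $\Lambda_0\le\Lambda_*\le2\Lambda_M+C\lambda^7(1/n+\rho/m)$. Now apply (5). $\blacksquare$

**Proof of Theorem 1.** For later use, allow the empirical risk of $X$ to exceed its minimum by $\delta\ge0$, and allow a general $G$. Let $g_z=\nabla\ell(f_*,z)$, $g=\mathbb Eg_z$, and

$$
F_z(f)=\ell(f,z)-\ell(f_*,z)-\langle g_z,f-f_*\rangle .
$$

This function is nonnegative, convex and $G$-smooth. Put $u=\mathbb E_PF_z(X)$ and $v=\mathbb E\langle g,X-f_*\rangle$. Optimality of $f_*$ gives $v\ge0$. Comparing the empirical risks of $X$ and $f_*$ gives

$$
u+v\le\delta+\mathbb E\Big\langle g-\frac1n\sum_ig_{z_i},X-f_*\Big\rangle\le\delta+\sqrt{\mathbb E\|g_z\|^2/n}.
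$$

We have $\mathbb ER(\bar f)-R_*=\mathbb EF_z(\bar f)+v$. Proposition 1, applied to $F_z/G$, now yields

$$
\mathbb ER(\bar f)-R_*\le2\delta+2\sqrt{\frac{\mathbb E\|g_z\|^2}n}+CG\lambda^7\left(\frac1n+\frac\rho m\right). \tag{8}
$$

Nonnegativity of $\ell$ has not been used so far. With it, (1) gives $\mathbb E\|g_z\|^2\le2GR_*$. Take $\delta=0$ and undo the rescaling. $\blacksquare$

### C. Proof of Theorem 2

*Upper bound.* Assumptions 1 and 2 give $w(d,k)\le w(0,k)\lesssim\min\{1,k^{-h}\}$. Hence

$$
\rho\lesssim\sup_{0<t\le1}t\min\{1,(tn)^{-2h}\}=n^{-\min\{2h,1\}},
$$

and Theorem 1 applies.

*Lower bound.* It suffices to obtain each of the three terms separately. The first two constructions use only the first coordinate $x$ of $f$. It ranges over $[-1,1]$ in all our example spaces, so these constructions apply to all of them.

For the term $1/n$, let $\ell(f,z)=zx^2/2$, where $z$ is Bernoulli with mean $1/(2n)$. Then $R_*=0$. Let the rule return $e_1$ if the block contains only zeros, and $0$ otherwise. The first coordinate of $\bar f$ has mean at least $1/2$, so $\mathbb ER(\bar f)\ge1/(16n)$.

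For the term $\sqrt{r/n}$, we may assume $r\ge1/n$. Define

$$
\chi(u)=\begin{cases}3/2-u,&u\le1,\\(2-u)_+^2/2,&u\ge1,\end{cases}\qquad\ell(f,z)=|z|\,\chi(zx),\quad z\in\{-1,0,1\}.
$$

This loss is nonnegative, convex, $1$-smooth and $1$-Lipschitz. Let $q=r/2$ and $\gamma=1/(3\sqrt{nq})<1/2$. For a sign $\omega$, let $\mathbb P_\omega(z=\pm1)=q(1\pm\omega\gamma)/2$. Then $R_*\le r$, and the excess risk on $\mathcal H$ is $q\gamma(1-\omega x)$. It is affine, so $\bar f$ and $\hat f_1$ have the same expected excess risk.

The two laws of a block have relative entropy at most $3nq\gamma^2=1/3$. By Pinsker's inequality their total variation distance is below $1/2$. For one of the two signs, the expected excess risk is therefore at least $q\gamma/2=\frac16\sqrt{q/n}$.

The entropy term comes from the following lemma.

**Lemma 3.** Let $0\in\mathcal H\subset\ell_2$, $K=2^{n+1}$ and $\alpha>0$. Let $A_1,\dots,A_K$ be random sets of $k$ coordinates each, such that $u_j=\alpha\mathbf 1_{A_j}\in\mathcal H$. Suppose that for every fixed $T\subset\{1,\dots,K\}$ with $|T|\le m$,

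$$
\Pr\Big(\Big|A_j\cap\bigcup_{i\in T}A_i\Big|\le\frac k8\ \text{ for all }j\notin T\Big)\ge\frac12 . \tag{9}
$$

Then there is a $1$-Lipschitz convex instance with $R_*=0$ and $\mathbb ER(\bar f)\ge\frac\alpha8\sqrt{k/m}$. There is also a nonnegative $1$-smooth convex instance with $R_*=0$ and $\mathbb ER(\bar f)\ge\alpha^2k/(128m)$.

*Proof.* Let an example $z$ be a uniformly random subset of $\{1,\dots,K\}$, and set

$$
\mathcal K_z=\operatorname{conv}\big(\{0\}\cup\{u_j:j\notin z\}\big).
$$

Take the losses $\operatorname{dist}(f,\mathcal K_z)$ and $\frac12\operatorname{dist}(f,\mathcal K_z)^2$, respectively. Both are convex and vanish at $0$. The first is $1$-Lipschitz and the second is $1$-smooth.

The rule returns $u_j$ for the smallest index $j$ that lies in no example of the block. If there is no such index, it returns $0$. Its empirical loss is zero, so it is an ERM. An index exists with probability $1-(1-2^{-n})^K\ge1-e^{-2}$.

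For a fresh $z$, let $T$ be the set of selected indices that lie in $z$. Let $\nu$ be the fraction of processors whose selected index lies in $z$. Then $\mathbb E\nu\ge(1-e^{-2})/2>3/8$, and $(z,T,\nu)$ is independent of the sets $A_j$.

Let $\theta$ be the indicator vector of $\bigcup_{i\in T}A_i$. Then $\|\theta\|^2\le mk$ and $\langle\theta,\bar f\rangle\ge\alpha k\nu$. On the event in (9), $\langle\theta,y\rangle\le\alpha k/8$ for every $y\in\mathcal K_z$, so

$$
\operatorname{dist}(\bar f,\mathcal K_z)\ge\alpha\sqrt{k/m}\,(\nu-1/8)_+ .
$$

The expected distance is therefore at least $\frac\alpha8\sqrt{k/m}$. Fix a realization of the $A_j$ for which this bound holds. The smooth case follows by Jensen's inequality. $\blacksquare$

For $\mathcal A^h$, take $k=1$, $A_j=\{j\}$ and $\alpha=(n+2)^{-h}$. The sets are disjoint, so (9) holds. Lemma 3 gives the term $n^{-2h}/m$, which completes the proof of Theorem 2. $\blacksquare$

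### D. Proof of Theorem 3

*Upper bound.* We use Schütt's estimate [20]: for $0<k\le D$, the unit ball of $\ell_p^D$ is covered by at most $e^k$ Euclidean balls of radius

$$
C_p\big(\log(eD/k)/k\big)^\beta,\qquad\beta=1/p-1/2 .
$$

Let $1\le k\le d$, and choose $j_0$ with $2^{j_0}\le d<2^{j_0+1}$. Let $E$ be the span of the levels $j<j_0$. For $i\ge0$, cover level $j_0+i$ with entropy budget $k_i=k/(2(i+1)^2)$. The budgets sum to at most $k$, and all but finitely many levels use only the point $0$. Taking the product of these nets gives

$$
\begin{aligned}
w(d,k)&\lesssim\sum_{i\ge0}2^{-(j_0+i)(h-\beta)}\left(\frac{\log(e2^{j_0+i}/k_i)}{k_i}\right)^\beta\\
&\lesssim d^{-h}\left(\frac dk\log\frac{ed}k\right)^\beta ,
\end{aligned}\tag{10}
$$

where the series converges because $h>\beta$.

If $t\ge\max\{1/m,1/n\}$, apply (10) with $d=t^2N$ and $k=tn$. Then

$$
t\,w(t^2N,tn)^2\lesssim t^{2/p-4h}N^{-2h}m^{2/p-1}\log(em).
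$$

On $[1/m,1]$, this expression is largest at $t=1$ when $h\le1/(2p)$, and at $t=1/m$ otherwise.

If $t\le1/m$, Assumption 2 gives

$$
t\,w(t^2N,tn)^2\lesssim t^{1-2h}n^{-2h}\le N^{-2h}m^{4h-1}.
$$

If $t\le1/n$, then $t\,w(t^2N,tn)^2\le B^2/n$. Altogether,

$$
\frac\rho m\lesssim\frac1N+N^{-2h}m^{\max\{2/p,\,4h\}-2}\log(em).
$$

Theorem 1 gives both upper bounds.

*Lower bound.* The terms $\sqrt{r/n}$ and $1/n$ were obtained in Section V-C. For the entropy term, choose a level $J$ with $2048N\le2^J<4096N$. Within it, select $k=8n$ disjoint groups of $256m$ coordinates. Form each $A_j$ by choosing one coordinate uniformly from every group, with all choices independent.

Fix $T$ with $|T|\le m$ and condition on the sets $A_i$, $i\in T$. For $j\notin T$, the coordinates of $A_j$ fall in their union independently, each with probability at most $1/256$. The probability that at least $k/8=n$ of them do so is at most

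$$
\binom{8n}{n}256^{-n}\le8^{-n}.
$$

A union bound over $K=2^{n+1}$ indices proves (9).

Take $\alpha=2^{-J(h-\beta)}k^{-1/p}$. Then $u_j\in\mathcal B_p^h$, and

$$
\frac{\alpha^2k}{m}=\frac{2^{-2J(h-\beta)}k^{-2\beta}}m\asymp N^{-2h}m^{2/p-2}.
$$

Lemma 3 gives the required term.

Finally, the Sobolev ellipsoid is contained in $\mathcal B_2^h$, so its cylinder widths are no larger. It also contains $2^{-h}u_j$ for the vectors just constructed with $p=2$. Both bounds therefore carry over. $\blacksquare$

### E. Proof of Theorem 4

Rescale so that $B=L=1$. For $\mu>0$, consider the Moreau envelope

$$
\ell^\mu(f,z)=\inf_{y\in\mathbb V}\Big\{\ell(y,z)+\frac{\|f-y\|^2}{2\mu}\Big\}.
$$

It is convex, $1$-Lipschitz and $(1/\mu)$-smooth, and $\ell-\mu/2\le\ell^\mu\le\ell$. Each $\hat f_i$ thus minimizes the empirical $\ell^\mu$-risk to within $\delta=\mu/2$. Apply (8) to $\ell^\mu$ and its own risk minimizer, and then return to $\ell$. This gives

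$$
\mathbb ER(\bar f)-R_*\le\frac{3\mu}2+\frac2{\sqrt n}+\frac{C\lambda^7}\mu\left(\frac1n+\frac\rho m\right).
$$

Optimizing over $\mu$ proves the general bound. The estimates of $\rho$ in Sections V-C and V-D give the two stated upper rates.

The matching lower bounds come from the loss $|z|\chi(zx)$ with $r=1$, and from the Lipschitz instances of Lemma 3 with the same sets $A_j$. $\blacksquare$
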